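# A sharp bandwidth threshold for generic nonlinear systems with frequency constraints on states and controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when exact low-pass constraints can be imposed simultaneously on the states and the controls of a generic nonlinear discrete time system. Consider closed trajectories of length $T$ of a locally Lipschitz system with $d$ states and $m$ controls. Require the discrete Fourier transform of the $i$-th of these $d+m$ signals to vanish above the fraction $\alpha_i$ of the Nyquist frequency, and put $\Delta=\sum_i\alpha_i-d$. The following holds after almost every arbitrarily small analytic perturbation of the dynamics. If $\Delta<0$, every such trajectory takes at most $(d+m)/|\Delta|$ values, whatever the horizon. If $\Delta>0$, every loop of equilibria in the region where the system is smooth can be followed, to any accuracy and for all large $T$, by trajectories that satisfy the dynamics and the frequency constraints exactly. If that region contains an equilibrium, the feasible set then has dimension $\Delta T+O(1)$. For generic continuous piecewise smooth systems with one switching surface, $\Delta>1$ suffices to follow loops across the surface. The construction uses a small dither, obtained from a complex polynomial curve, through which the nonlinearity cancels the harmonics that it generates.

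## 1. Introduction

A linear time invariant system does not mix frequencies, so a band that is absent from its input can be kept out of its periodic response. A nonlinear system generates harmonics and transfers energy into every band. Keeping a band out of both its inputs and its states therefore requires cancelling these harmonics with controls that have no component at the frequencies concerned.

This requirement arises in the optimal control problem of Kotpalliwar, Paruchuri, Chatterjee and Banavar [1]. They treat nonlinear and nonsmooth discrete time systems under

- pointwise constraints on the states and the controls,
- frequency constraints on the controls, which had been studied in [2, 3], and
- frequency constraints on the states.

Their results are necessary conditions for optimality, and leave open whether the constraints are compatible. Paruchuri and Chatterjee [2, Remark 3.7] had already warned that uncertainty principles may empty the feasible set, and they give rank conditions for normality in the linear quadratic case [2, §4]. We know of no earlier result that decides when a nonlinear system can manoeuvre under simultaneous frequency constraints.

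Our first contribution answers this question for closed trajectories of generic systems under low-pass constraints, except at one critical value. The deciding quantity is the total bandwidth of the states and the controls, in units of the Nyquist frequency. If it is less than the number of states, every feasible trajectory takes a bounded number of values. If it is greater, the system can be steered slowly along any loop of equilibria in its smooth region, however narrow the individual bands may be. The surplus is then the number of degrees of freedom per sample, which gives a nonlinear counterpart of the $2WT$ theorem [4].

Counting equations suggests this threshold, but does not provide real solutions. Linearization at an equilibrium does not help either, since the linearized system cannot move energy into a band that is closed to all the signals. We obtain the solutions from a complex polynomial curve that satisfies the dynamics to high order.

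Our second contribution concerns nonsmooth dynamics. For generic continuous piecewise smooth systems with one switching surface, one further unit of bandwidth suffices to cross the surface.

Several ideas come from earlier work. Linearizing along an auxiliary oscillation is the principle of Coron's return method [7], and a fast small oscillation corrects a slow map in Nash's construction [9]. Slow motion along equilibria is the quasi-static deformation method of Coron and Trélat [8]. The theorem of Szegő and Helson states that finitely valued sequences with a spectral gap are periodic; see Borichev, Sodin and Weiss [5]. There the finiteness of the set of values is a hypothesis, whereas here it is a conclusion. Our notion of genericity is in the spirit of prevalence [10].

The problem is formulated in §2, and §3 collects the standard facts that we use. The results are stated in §4 and proved in §5. Examples follow in §6, and Appendix A contains two lemmas on low-pass sequences.

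## 2. Problem Setup

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m,\quad m\ge1, \tag{2.1}$$
with $f$ locally Lipschitz. Put $n=d+m$ and $z_t=(x_t,u_t)$, and let $E$ be the projection $(x,u)\mapsto x$. We study closed manoeuvres of length $T$, so time is read modulo $T$. A transfer between two points is included by adding the return trip.

Fix *bandwidths* $\alpha_1,\dots,\alpha_n\in(0,1]$. Let $\mathcal B_T$ be the space of $T$-periodic sequences in $\mathbb R^n$ such that
$$\sum_{t=0}^{T-1}z^{(i)}_te^{-2\pi \mathrm i kt/T}=0\qquad\text{for }\ \alpha_iT/2<|k|\le T/2,\quad i=1,\dots,n. \tag{2.2}$$
The value $\alpha_i=1$ leaves the $i$-th signal unconstrained. Define
$$F(z)_t=Ez_{t+1}-f(z_t),\qquad \mathcal F_T=\{z\in\mathcal B_T: F(z)=0\},\qquad \Delta=\sum_{i=1}^n\alpha_i-d .$$
Counting the permitted frequencies gives
$$|\dim\mathcal B_T-dT-\Delta T|\le n. \tag{2.3}$$

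The associated optimal control problem is
$$\text{minimize }\ \mathcal C(z)=\sum_{t=0}^{T-1}c_t(z_t)\quad\text{subject to}\quad z\in\mathcal F_T,\quad z_t\in\mathbb S_t\times\mathbb U_t, \tag{2.4}$$
with continuously differentiable $c_t$. It is an instance of the problem in [1], whose constraint maps can express both (2.2) and $x_T=x_0$.

**Definition 2.1.** A continuous loop $\gamma:\mathbb R/\mathbb Z\to\mathbb R^n$ is *trackable* if, for every $\delta>0$ and all sufficiently large $T$, some $z\in\mathcal F_T$ satisfies $|z_t-\gamma(t/T)|<\delta$ for all $t$.

By continuity, a trackable loop consists of *equilibria*, that is, of points with $f(z)=Ez$.

## 3. Preliminaries

For periodic sequences, $\|\cdot\|$ is the unnormalized Euclidean norm over one period. Thus $\|z\|_\infty\le\|z\|$. The orthogonal projection onto $\mathcal B_T$ is denoted by $\Pi$. Smooth means $C^\infty$.

**Definition 3.1.** Fix $\varepsilon_0>0$, as small as desired. Let $g(z)=\sum_{\mathbf k}a_{\mathbf k}z^{\mathbf k}$, where $\mathbf k$ ranges over all multi-indices and the coefficients are independent and uniformly distributed on the balls $|a_{\mathbf k}|\le\varepsilon_0/|\mathbf k|!$. The series converges everywhere. The phrase *almost every $g$* refers to this law.

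To prove an almost sure statement, we shall freeze the coefficients above some degree and show that the exceptional values of the others form a Lebesgue null set. We use three groups of standard facts.

**(P1)** Let $M\subset\mathbb R^{N'}\times\mathbb R^N$ be a countable union of Lipschitz images of subsets of $\mathbb R^{N+k}$. For almost every $a\in\mathbb R^N$, the slice of $M$ over $a$ is empty if $k<0$, and has Hausdorff dimension at most $k$ if $k\ge0$. This follows from Eilenberg's inequality [11, 2.10.25].

**(P2)** If a smooth family of maps is jointly a submersion, then almost every member is transversal to a given submanifold [12, Chapter 3]. A semialgebraic set is a finite union of submanifolds. The real points of a complex algebraic set of codimension $k$ have real codimension at least $k$.

**(P3)** An algebraic submersion between smooth complex varieties has Zariski open image. Let $X\to Y$ be a dominant morphism of irreducible complex varieties, with $\mathbb C(Y)$ algebraically closed in $\mathbb C(X)$. Then the fibres over a nonempty Zariski open subset of $Y$ are irreducible, and hence connected [13, 4.5.9 and 9.7.7].

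## 4. Main result

**Theorem 4.1.** *Let $f_0:\mathbb R^n\to\mathbb R^d$ be locally Lipschitz, and smooth on an open set $\Omega$, which may be empty. For almost every $g$, the system $f=f_0+g$ has the following properties for all choices of the bandwidths.*

**(i) Rigidity.** *Let $\Delta<0$. For every $T$, each $z\in\mathcal F_T$ takes at most $n/|\Delta|$ distinct values. Each component with $\alpha_i<1$ has a period bounded in terms of $\alpha_1,\dots,\alpha_n$ and $d$ alone. In particular, no nonconstant loop is trackable.*

**(ii) Tracking.** *Let $\Delta>0$. Every continuous loop $\gamma$ of equilibria in $\Omega$ is trackable. More precisely, for each $\delta>0$ there are $\rho,C,T_0>0$ such that, for every $T\ge T_0$, there is $z^*\in\mathcal F_T$ with the following property. Every $z$ with $\|z-z^*\|_\infty<\rho$ satisfies $|z_t-\gamma(t/T)|<\delta$ for all $t$, and $DF(z):\mathcal B_T\to\mathbb R^{dT}$ has a right inverse of norm at most $C$.*

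**(iii) Degrees of freedom.** *If $\Delta\ge0$, the Hausdorff dimension of $\mathcal F_T$ is at most $\Delta T+n$ for every $T$. If $\Delta>0$ and $\Omega$ contains an equilibrium, it is at least $\Delta T-n$ for all large $T$.*

The next result allows the loop to pass through points at which the dynamics are not differentiable.

**Theorem 4.2.** *Let $f_0,b:\mathbb R^n\to\mathbb R^d$ and $h_0:\mathbb R^n\to\mathbb R$ be smooth. Let $g$ and the scalar function $\tilde g$ be independent perturbations as in Definition 3.1, and put*
$$h=h_0+\tilde g,\qquad f=f_0+g+|h|\,b .$$
*For almost every $(g,\tilde g)$ and all bandwidths with $\Delta>1$, every continuous loop of equilibria of $f$ is trackable.*

**Remark 4.3.** Genericity cannot be omitted. If all bandwidths equal $\alpha$ and $f$ is linear, then $F$ preserves the pass band, so $\dim\mathcal F_T\ge m(\alpha T-1)$ for every $\alpha$. For a generic perturbation of the same system, the dimension is $(n\alpha-d)T+O(1)$ when $\alpha>d/n$ and an equilibrium exists. When $\alpha<d/n$, only short cycles remain.

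**Remark 4.4.** The theorems concern exact constraints, and give no lower bound on the spectral leakage of approximate solutions. We do not decide trackability at $\Delta=0$, or across a switching surface when $0<\Delta\le1$. Both transforms in (2.2) use the same window. In [1] the state transform is taken over $x_0,\dots,x_T$, without closure. For that convention Step (I) below still bounds the number of values of $z_0,\dots,z_{T-1}$, by $(n+d)/|\Delta|$, because $x_T$ adds one cell to the partition of the state sequence. We do not claim (ii) for that convention.

**Corollary 4.5.** *In the setting of Theorem 4.1(ii), suppose that $\mathbb S_t\times\mathbb U_t$ is compact and contains the ball of radius $\delta$ about $\gamma(t/T)$. Then (2.4) has a solution for every $T\ge T_0$. Any local minimizer $z$ with $\|z-z^*\|_\infty<\rho$ is a normal extremal: there is a unique adjoint trajectory $\eta$ with*
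$$\Pi\big(\nabla\mathcal C(z)+DF(z)^*\eta\big)=0,\qquad\text{and}\qquad\|\eta\|\le C\|\nabla\mathcal C(z)\| .$$

*Proof.* The feasible set is compact and contains $z^*$. At $z$ the pointwise constraints are inactive, so Lagrange's rule applies on $\mathcal B_T$. The right inverse gives $\|\eta\|\le C\|\Pi DF(z)^*\eta\|$ for every $\eta$, which yields uniqueness and the bound. ∎

## 5. Proof of Theorems 4.1 and 4.2

**Sketch of the proof.** There are five steps.

- **Step (I).** We count equations and unknowns for each pattern of coincidences among the $z_t$. This gives the upper bounds.
- **Step (II).** We construct complex polynomial curves that solve the dynamics to high order, and continue them along loops.
- **Step (III).** We turn these curves into small real periodic low-pass trajectories, called *carriers*, along which the constrained linearization is onto.
- **Step (IV).** We modulate the carriers slowly and correct the error.
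- **Step (V).** We verify the hypotheses of Steps (II)–(IV) for almost every system.

### 5.1. Step (I): The upper bounds

Fix $T$, the integer cut-offs in (2.2), and a partition of $\mathbb Z/T\mathbb Z$ into $K$ cells. There are countably many such choices. Let $W\subset\mathcal B_T$ consist of the sequences that are constant on each cell. By Lemma A.1,
$$\dim W-dK\le\Delta K+n. \tag{5.1}$$
Let $W^\circ$ be the open subset of $W$ on which the $K$ values are distinct, and choose one time $t_j$ in each cell.

Freeze the coefficients of $g$ of degree greater than $T$, and collect the others in $a\in\mathbb R^N$. Consider
$$M=\{(z,a)\in W^\circ\times\mathbb R^N:\ Ez_{t_j+1}=f(z_{t_j}),\ j=1,\dots,K\}.$$
Polynomials of degree at most $T$ interpolate arbitrary data at $K\le T$ distinct points. The equations are therefore affine of rank $dK$ in $a$, with coefficients that are locally Lipschitz in $z$. Solving locally for $dK$ coordinates of $a$ exhibits $M$ as a countable union of Lipschitz graphs of dimension $N+\dim W-dK$.

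By (P1) and (5.1), almost surely $\mathcal F_T\cap W^\circ$ is empty if $\Delta K+n<0$, and otherwise has dimension at most $\Delta K+n$. Every $z\in\mathcal F_T$ lies in $W^\circ$ for the partition into its own level sets. This proves the bound on the number of values in (i) and the upper bound in (iii).

The bound on the periods follows from Lemma A.2. A nonconstant loop has infinitely many values, so it cannot be approximated arbitrarily well by sequences with at most $n/|\Delta|$ values. This completes (i).

### 5.2. Step (II): Complex curves

For use in Theorem 4.2, throughout Steps (II)–(IV) we let $E$ be *any nonzero real $d\times n$ matrix* with $n>d$. We assume $\sum\alpha_i>d$, and choose integers $D,\ell_1,\dots,\ell_n$ with
$$\ell_i\ge2,\qquad \ell_i+2<\alpha_iD,\qquad \sum_i\ell_i\ge dD+2. \tag{5.2}$$
This is possible for large $D$. Put $\lambda=e^{\mathrm i\pi/D}$.

Let $\mathcal J$ be the space of polynomial maps $p=p_1+\dots+p_D:\mathbb C^n\to\mathbb C^d$, with $p_k$ homogeneous of degree $k$. We write $A=p_1$. The *jet* of a smooth map at a point is its Taylor polynomial of degree $D$ without the constant term. It belongs to the real part $\mathcal J_{\mathbb R}$ of $\mathcal J$.

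Steps (II)–(IV) prove the following deterministic statement.

**Proposition 5.1.** *There are semialgebraic sets $\Sigma_1,\Sigma_2\subset\mathcal J_{\mathbb R}$, of codimensions at least $1$ and $2$ respectively and depending only on $E,D,(\ell_i)$, with the following property.*

*Let $\gamma$ be a smooth loop. Let $\varphi(s,z)$ be $1$-periodic in $s$ and smooth near the graph of $\gamma$, with $\varphi(s,\gamma(s))=E\gamma(s)$. Suppose that the jet of $\varphi(s,\cdot)$ at $\gamma(s)$ avoids $\Sigma_2$ for all $s$, and avoids $\Sigma_1$ for a dense set of $s$.*

*Then for each $\delta>0$ there is a smooth map $\vartheta$ of the circle, $\delta$-close to the identity, such that for all large $T$ some $z^*\in\mathcal B_T$ satisfies*
$$Ez^*_{t+1}=\varphi(\vartheta(t/T),z^*_t),\qquad |z^*_t-\gamma(\vartheta(t/T))|<\delta .$$
*On an $\ell^\infty$ ball about $z^*$, the linearizations of these equations on $\mathcal B_T$ have bounded right inverses. The radius and the bound are independent of $T$.*

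Let $\mathcal Z$ be the set of polynomial curves $Z(\zeta)=\sum_{k\ge1}w_k\zeta^k$ in $\mathbb C^n$ with $\deg Z^{(i)}\le\ell_i+2$ and $w_1\ne0$. Define
$$R(p,Z)=EZ(\lambda\zeta)-p(Z(\zeta))\ \bmod \zeta^{D+1}=\sum_{k=1}^DR_k\zeta^k,\qquad \mathcal I=\{(p,Z):R=0\}.$$
The coefficient $R_k$ equals $-p_k(w_1)$ plus terms not involving $p_k,\dots,p_D$. Hence $\mathcal I$ is an affine bundle over $\mathcal Z$, and so is smooth and irreducible.

Write $S_\kappa=\mathbb C[\zeta]/(\zeta^\kappa)$ and $V=\{v\in\mathbb C[\zeta]^n:\deg v^{(i)}<\ell_i\}$. Put $J(\zeta)=Dp(Z(\zeta))\bmod\zeta^D$. For $\mu\in\mathbb C$ define
$$L(\mu):V\to S_D^d,\qquad L(\mu)v=\mu Ev(\lambda\zeta)-J(\zeta)v(\zeta).$$
For $j=1,2,3$ and $v\in V$, the variation $\zeta^jv$ of $Z$ respects the degree bounds, and
$$\partial_ZR\cdot(\zeta^jv)=\zeta^jL(\lambda^j)v. \tag{5.3}$$

**Lemma 5.2.** *Let $\mathcal N\subset\mathcal I$ be the set on which, for some $\mu\in\mathbb C$, the matrix $\mu E-A$ is onto but $L(\mu)$ is not. Then $\mathcal N$ has complex codimension at least $2$.*

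*Proof.* The set $\mathcal N$ is constructible. Fix $Z$, and let $\nu$ be the order of vanishing of $EZ'$ at $0$. Since $E\ne0$, the conditions $\nu\ge1$ and $\nu\ge2$ have codimensions at least $1$ and $2$ in $\mathcal Z$. It suffices to show, for $\nu\le1$, that $\mathcal N$ has codimension at least $2-\nu$ in the fibre of $\mathcal I$ over $Z$.

The linear map $p\mapsto J$ is onto $S_D^{d\times n}$. Indeed, in local holomorphic coordinates $y$ in which $Z(\zeta)=(\zeta,0,\dots,0)$, the map $\int_0^{y_1}J^1+\sum_{i\ge2}y_iJ^i(y_1)$ has prescribed Jacobian columns $J^i$ along the curve. Truncation at degree $D$ does not affect them modulo $\zeta^D$. Differentiating $R=0$ gives the equivalent condition
$$JZ'=\lambda EZ'(\lambda\zeta)\quad\text{in }S_D^d. \tag{5.4}$$
We may therefore count dimensions in the affine space of solutions $J$ of (5.4).

At a point of $\mathcal N$, a nonzero functional $\eta$ annihilates the range of some $L(\mu)$ with $\mu E-A$ onto. Let $\kappa\le D$ be least such that $\eta$ factors through $S_\kappa^d$. The case $\kappa=1$ would give $\eta(\mu E-A)=0$, so $\kappa\ge2$. The image $V_\kappa$ of $V$ in $S_\kappa^n$ has dimension $d\kappa+e_\kappa$, where
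$$e_\kappa=\sum_i\min(\ell_i,\kappa)-d\kappa .$$
This function is concave in $\kappa$, with $e_2=2(n-d)\ge2$ and $e_D\ge2$. Thus $e_\kappa\ge2$.

*The choices of $(\mu,\eta)$.* Let $\tau$ be the dimension of $\{a\in S_\kappa:aZ'\in V_\kappa\}$. For such $a$, (5.4) turns $\eta(L(\mu)(aZ'))=0$ into
$$\eta\Big(\big(\mu a(\lambda\zeta)-\lambda a(\zeta)\big)\,EZ'(\lambda\zeta)\Big)=0,$$
which does not involve $J$. The map $a\mapsto\mu a(\lambda\zeta)-\lambda a(\zeta)$ is diagonal, with entries $\mu\lambda^j-\lambda$ for $0\le j<\kappa$. It is injective except at finitely many $\mu$, where its kernel has dimension one. Multiplication by $EZ'(\lambda\zeta)$ has a kernel of dimension $\nu$. So $\eta$ satisfies at least $\tau-\nu$ independent conditions, or at least $\tau-\nu-1$ at the exceptional $\mu$. With $\eta$ taken up to scale, the pairs $(\mu,\eta)$ form a set of dimension at most $d\kappa-\tau+\nu$.

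*The conditions on $J$.* Fix such a pair. Since $Z'(0)\ne0$, the submodule $S_DZ'$ is a direct summand of $S_D^n$. The variations of $J$ permitted by (5.4) therefore induce all module homomorphisms from the free module $S_\kappa^n/S_\kappa Z'$ to $S_\kappa^d$.

Some component $\eta_j$ is nonzero on $\zeta^{\kappa-1}$, so $(a,a')\mapsto\eta_j(aa')$ is a nondegenerate pairing on $S_\kappa$. Composing the homomorphisms with $\eta$ thus gives every linear functional on $S_\kappa^n/S_\kappa Z'$. The image of $V_\kappa$ in this quotient has dimension $d\kappa+e_\kappa-\tau$. Hence the set of $J$ with $\eta\circ L(\mu)=0$ is empty or has this codimension.

Taking the union over $(\mu,\eta)$ leaves codimension at least $e_\kappa-\nu\ge2-\nu$. ∎

Let $\mathcal I^\circ\subset\mathcal I$ be the open set on which $\lambda^jE-A$ is onto for $j=1,2,3$. The excluded matrices $A$ have codimension $n-d+1\ge2$. Every other $A$ occurs: take $p=A$ and $Z=w_1\zeta$, with $0\ne w_1\in\ker(\lambda E-A)$. Put $G=\mathcal I^\circ\setminus\overline{\mathcal N}$, using the Zariski closure, and let $\pi:G\to\mathcal J$ be the projection. On $G$ the maps $L(\lambda)$, $L(\lambda^2)$ and $L(\lambda^3)$ are onto. By (5.3), $\pi$ is a submersion.

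**Lemma 5.3.** *The algebraic set $Y_2=\mathcal J\setminus\pi(G)$ has codimension at least $2$. The fibres of $\pi$ are connected outside a proper algebraic subset $Y_1$ of $\mathcal J$.*

*Proof.* Let $q$ be a polynomial on $\mathcal J$ without zeros in $\pi(G)$. The zeros of $q(p)$ on $\mathcal I^\circ$ lie in a set of codimension at least $2$, so there are none.

For fixed $(A,w_1)$, the corresponding slice of $\mathcal I^\circ$ is an affine space, by the triangular form of the equations $R_k=0$. A polynomial without zeros on an affine space is constant, and the slice contains $(A,w_1\zeta)$. Thus $q(p)=q(A)$ on $\pi(G)$, and hence everywhere. But $q(A)\ne0$ outside a set of matrices of codimension $2$, so $q$ is constant. Therefore $Y_2$ contains no hypersurface.

For connectedness we count pairs of points, as in proofs of Bertini's theorem [14]. Let $\mathcal J'$ be the set of $(p,w_1)$ with $\lambda E-A$ onto and $(\lambda E-A)w_1=0$. It is a vector bundle over an open subset of $\mathcal J$. Put $G'=G\cap\{Ew_1\ne0\}$, a dense open subset of $G$. By (5.3) with $j=2$, the map $G'\to\mathcal J'$ is a submersion. So
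$$X=G'\times_{\mathcal J'}G'$$
is smooth. Its points are triples $(p,Z,\tilde Z)$ with $\tilde w_1=w_1$.

The difference $e=\tilde w_2-w_2$ lies in $\ker(\lambda^2E-A)$. The vector $w_1$ does not, because $Ew_1\ne0$. So $e$ is zero or independent of $w_1$. The triples with $e\ne0$ are dense in $X$. Indeed, for any $e_0\in\ker(\lambda^2E-A)$, (5.3) with $j=3$ provides a variation $\zeta^2e_0+\zeta^3v$ of $\tilde Z$ that is tangent to $X$.

Now take any two curves in $\mathcal Z$ with $\tilde w_1=w_1$ and $e\notin\mathbb Cw_1$. In the coordinates $y$ above, some $y_i$ with $i\ge2$ vanishes to order exactly $2$ on $\tilde Z$. The functions $y_iy_1^k$ vanish on $Z$, and their restrictions to $\tilde Z$ span the multiples of $\zeta^2$. Hence the image of
$$p\mapsto(p\circ Z,\ p\circ\tilde Z)\bmod\zeta^{D+1}$$
consists exactly of the pairs with zero constant terms and equal linear terms. The solutions of $R(p,Z)=R(p,\tilde Z)=0$ over these pairs of curves therefore form an affine bundle with an irreducible base. The set $X\cap\{e\ne0\}$ is open in this bundle, so $X$ is irreducible.

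It follows that $\mathbb C(G)\otimes_{\mathbb C(\mathcal J')}\mathbb C(G)$ is a domain, so $\mathbb C(\mathcal J')$ is algebraically closed in $\mathbb C(G)$. Since $\mathbb C(\mathcal J')$ is purely transcendental over $\mathbb C(\mathcal J)$, the latter field is also algebraically closed in $\mathbb C(G)$. Apply (P3). ∎

Define
$$\Sigma_1=Y_1\cap\mathcal J_{\mathbb R},\qquad \Sigma_2=(Y_2\cap\mathcal J_{\mathbb R})\cup\{p\in\mathcal J_{\mathbb R}:\mu E-A\text{ is not onto for some }|\mu|=1\}.$$
To bound the codimension of the last set, let $\xi A=\mu\xi E$ with $\xi\ne0$. If $\xi$ is a multiple of a real vector, then $\xi A=\pm\xi E$. This imposes $n$ conditions on $A$, with $d-1$ parameters. Otherwise there are $2n$ real conditions, with $2d-1$ real parameters. In both cases the codimension is at least $2$.

Let $p(s)$ be the loop of jets in Proposition 5.1. Since $\pi$ is a submersion onto $\mathcal J\setminus Y_2$, this loop has smooth local lifts to $G$. Divide the circle into finitely many arcs, each carrying a lift, with $p(s)\notin Y_1$ at the endpoints. At each endpoint, insert a short pause during which the two lifts are joined inside the connected fibre. This defines $\vartheta$, which we make flat at the junctions.

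Replace $s$ by $\vartheta(s)$ in $\varphi$, $\gamma$ and $p$. We have obtained a smooth loop $Z(s)$ such that
$$R(p(s),Z(s))=0,\qquad L(\mu)\text{ is onto for all }|\mu|=1. \tag{5.5}$$

### 5.3. Step (III): Carriers

The carriers will have period $2D$, which need not divide $T$. We compensate with a slow drift of phase. Fix a residue $r$ modulo $2D$, with $0\le r<2D$, and replace $Z(s)(\zeta)$ by $Z(s)(e^{-\mathrm i\pi rs/D}\zeta)$. Rotation of $\zeta$ preserves (5.5), and now
$$Z(s+1)(\lambda^r\zeta)=Z(s)(\zeta). \tag{5.6}$$
The curve $Z(s)$ is still periodic in $s$, and there are finitely many $r$. All estimates below are therefore uniform in $s$ and $r$.

For $w_0\in\mathbb R^n$, $Z\in\mathcal Z$ and small $\varepsilon$, consider the real sequence
$$c_t=w_0+2\operatorname{Re}Z(\varepsilon\lambda^t). \tag{5.7}$$
For a $2D$-periodic sequence $a$, write $\langle a\rangle_k=\frac1{2D}\sum_{t=0}^{2D-1}a_t\lambda^{-kt}$.

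Let $\psi$ be a real smooth map, and let $\psi_k$ be the coefficient of $\zeta^k$ in the formal Taylor expansion of $\psi(w_0+Z(\zeta))$. In the Taylor expansion of $\psi(c_t)$ in $\varepsilon$, the term of order $j$ contains only harmonics $\lambda^{at}$ with $|a|\le j$. Before reduction of $a$ modulo $2D$, the coefficient of $\lambda^{jt}$ is $\psi_j$. Consequently $\varepsilon^{-k}\langle\psi(c)\rangle_k$ extends smoothly to $\varepsilon=0$ for $0\le k\le D$, with
$$\varepsilon^{-k}\langle\psi(c)\rangle_k\Big|_{\varepsilon=0}=\begin{cases}\psi_k,&k<D,\\ 2\operatorname{Re}\psi_D,&k=D.\end{cases} \tag{5.8}$$

Define the smooth map
$$\Phi(\varepsilon,s,w_0,Z)=\Big(\varepsilon^{-k}\big\langle Ec_{\cdot+1}-\varphi(s,c)\big\rangle_k\Big)_{k=0}^D\in\mathbb R^d\times\mathbb C^{d(D-1)}\times\mathbb R^d .$$
For $\varepsilon\ne0$ it vanishes exactly when $c$ solves the system with $s$ frozen. By (5.8),
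$$\Phi(0,s,w_0,Z)=\big(Ew_0-\varphi(s,w_0),\ R_1,\dots,R_{D-1},\ 2\operatorname{Re}R_D\big),$$
where $R$ is formed with the jet of $\varphi(s,\cdot)$ at $w_0$.

This expression vanishes at $(w_0,Z)=(\gamma(s),Z(s))$. Its derivative in $(w_0,Z)$ there is block triangular and onto. Indeed, $E-A$ is onto because the jet avoids $\Sigma_2$, and $\partial_ZR$ is onto by (5.3) and (5.5).

For small $\varepsilon$, the implicit function theorem gives a unique small correction of $(\gamma(s),Z(s))$ that is orthogonal to the kernel of this derivative and makes $\Phi$ vanish. The correction is smooth in $s$ and has size $O(\varepsilon)$. The time shift $Z(\zeta)\mapsto Z(\lambda\zeta)$ is an isometry and multiplies the $k$-th component of $\Phi$ by $\lambda^k$. By uniqueness, the correction respects (5.6). We obtain carriers $c(s)$ of the form (5.7) with
$$Ec(s)_{t+1}=\varphi(s,c(s)_t),\qquad c(s+1)_{t+r}=c(s)_t,\qquad c(s)_t=\gamma(s)+O(\varepsilon). \tag{5.9}$$

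On $\ell^2(\mathbb Z)$, consider the linearization
$$(\mathcal L_sv)_t=Ev_{t+1}-D_z\varphi(s,c(s)_t)v_t .$$
Let $\Pi_0$ project the $i$-th component onto the frequencies $|\omega|\le\pi\ell_i/D$.

**Lemma 5.4.** *For each sufficiently small $\varepsilon>0$ there is $\sigma>0$ such that $\|\Pi_0\mathcal L_s^*\eta\|\ge\sigma\|\eta\|$ for all $s$ and all $\eta\in\ell^2(\mathbb Z)$.*

*Proof.* Put $C_a=\langle D_z\varphi(s,c(s))\rangle_a$, so that $C_{-a}=\overline{C_a}$. By (5.8), $C_a=O(\varepsilon^{|a|})$ for $|a|\le D$. For $0\le a<D$, the matrix $\varepsilon^{-a}C_a$ tends to the coefficient $J_a$ of $\zeta^a$ in $J$.

For $0\le\theta\le\pi/D$, the operator $\mathcal L_s$ couples the $2D$ frequencies
$$\omega_k^+=\theta+k\pi/D,\qquad \omega_k^-=\theta-(k+1)\pi/D,\qquad 0\le k<D,$$
only among themselves. On the range of $\Pi_0$, it acts on this family by a matrix $M(s,\theta)$ with rows $(\pm,k)$ and columns $(\pm,l)$. The $i$-th component is present in the columns with $l<\ell_i$.

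Multiply row $(\pm,k)$ by $\varepsilon^{-k}$ and column $(\pm,l)$ by $\varepsilon^l$. The $(+,+)$ block then has entries
$$e^{\mathrm i\theta}\lambda^kE\,\delta_{kl}-\varepsilon^{l-k}C_{k-l}.$$
The second term tends to $-J_{k-l}$ if $k\ge l$, and to zero if $k<l$. This block therefore tends to $L(e^{\mathrm i\theta})$. In the same way, the $(-,-)$ block tends to the complex conjugate of $L(\lambda e^{-\mathrm i\theta})$.

In the two mixed blocks, the frequencies are $\min(k+l+1,\,2D-1-k-l)$ steps apart on the circle. The scaled entries are thus $O(\varepsilon^j)$ with
$$j=\min(2l+1,\ 2D-1-2k)\ge1 .$$
The limit is block diagonal, and it is onto by (5.5). The convergence is uniform, so $M(s,\theta)$ is onto for all $(s,\theta)$ once $\varepsilon$ is small. For fixed $\varepsilon$, compactness bounds its least singular value away from zero. Plancherel's theorem completes the proof. ∎

From now on $\varepsilon$ is fixed, small enough for Lemma 5.4 and for $|c(s)_t-\gamma(s)|<\delta/2$.

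### 5.4. Step (IV): Slow modulation

Let $T\equiv r\pmod{2D}$, and put
$$y_t=c(t/T)_t,\qquad F(z)_t=Ez_{t+1}-\varphi(t/T,z_t).$$
By (5.9), $y$ is $T$-periodic and $F(y)_t=O(1/T)$. Thus $\|F(y)\|=O(T^{-1/2})$.

The component $y^{(i)}$ is a sum of terms $v_t=a_k(t/T)\lambda^{kt}$ with $|k|\le\ell_i+2$ and $a_k$ smooth. Each term is $T$-periodic by (5.9), and $\|v_{\cdot+1}-\lambda^kv\|=O(T^{-1/2})$. By (5.2), $|e^{\mathrm i\omega}-\lambda^k|$ is bounded below on the stop band $\alpha_i\pi<|\omega|\le\pi$. Parseval's identity gives
$$\|y-\Pi y\|=O(T^{-1/2}),\qquad\text{and hence}\qquad\|F(\Pi y)\|=O(T^{-1/2}). \tag{5.10}$$

**Lemma 5.5.** *For all large $T$ and all $\eta$, $\ \|\Pi\,DF(y)^*\eta\|\ge\frac\sigma2\|\eta\|$.*

*Proof.* Let $C_0'$ bound the norms of all the operators $\mathcal L_s$ and $DF(y)$. Choose continuous even functions $\chi_i$ on the circle, with values in $[0,1]$, equal to $1$ for $|\omega|\le\pi\ell_i/D$ and to $0$ on the $i$-th stop band. Approximate them uniformly within $\beta$ by real even trigonometric polynomials, and let $H$ be the corresponding componentwise filter. Then
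$$\|Hv\|\ge\|\Pi_0v\|-\beta\|v\|\ \text{ on }\mathbb Z,\qquad \|\Pi v\|\ge\|Hv\|-\beta\|v\|\ \text{ on }\mathbb Z/T\mathbb Z .$$

The operator $B=H\,DF(y)^*$ is a band matrix whose width and norm are bounded independently of $T$. Let $I$ range over the $T$ cyclic intervals of a fixed length $N$. If $\eta$ is supported in an interval $I$ containing $t_0$, then $B\eta$ differs from $H\mathcal L_{t_0/T}^*\eta$ by $O(N/T)\|\eta\|$. For such $\eta$, Lemma 5.4 gives
$$\|B\eta\|\ge\big(\sigma-C_0'\beta-O(N/T)\big)\|\eta\| .$$

For general $\eta$, the commutator $[B,\mathbf 1_I]\eta$ involves only entries of $\eta$ within a bounded distance of the ends of $I$. Hence
$$\sum_I\|[B,\mathbf 1_I]\eta\|^2\le C_\beta^2\|\eta\|^2,$$
with $C_\beta$ independent of $N$ and $T$. Also $\sum_I\|\mathbf 1_Iv\|^2=N\|v\|^2$ for every $v$. Applying the preceding lower bound to each $\mathbf 1_I\eta$ and summing squares yields
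$$\|\Pi DF(y)^*\eta\|\ge\big(\sigma-2C_0'\beta-C_\beta N^{-1/2}-O(N/T)\big)\|\eta\| .$$
Choose $\beta$ small, then $N$ large, and then $T$ large. ∎

Thus $DF(y)$ has a right inverse $Q:\mathbb R^{dT}\to\mathcal B_T$ with $\|Q\|\le2/\sigma$. Since $\varphi$ acts pointwise, there is $\rho_0>0$, independent of $T$, such that
$$\|DF(z)-DF(y)\|\le\sigma/4\qquad\text{whenever }\|z-y\|_\infty\le\rho_0 .$$

By (5.10), the map $\xi\mapsto\xi-F(\Pi y+Q\xi)$ is a contraction, with constant $1/2$, of a ball of radius $O(T^{-1/2})$ into itself. Its fixed point gives $z^*\in\mathcal B_T$ with
$$F(z^*)=0,\qquad \|z^*-y\|_\infty=O(T^{-1/2}).$$
For $\|z-z^*\|_\infty<\rho_0/2$ and large $T$, the operator $Q(DF(z)Q)^{-1}$ is a right inverse of $DF(z)$ of norm at most $4/\sigma$. Running through the finitely many residues $r$ proves Proposition 5.1. ∎

### 5.5. Step (V): General position

There are countably many choices of $(D,(\ell_i))$, so it suffices to consider one at a time.

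*Proof of Theorem 4.1(ii) and (iii).* For $z\in\Omega$, consider the pair formed by $f(z)-Ez$ and the jet of $f$ at $z$. This pair is a submersion as a function of the coefficients of $g$ of degree at most $D$. By (P2), for almost every $g$ the equilibria in $\Omega$ form a smooth $m$-dimensional manifold. On it, the points with jet in $\Sigma_j$ form a finite union of submanifolds of codimension at least $j$, for $j=1,2$.

Every continuous loop in this manifold can be approximated uniformly by a smooth loop transversal to these submanifolds. The jets along that loop avoid $\Sigma_2$, and meet $\Sigma_1$ for at most countably many $s$. Proposition 5.1 with $\varphi(s,z)=f(z)$ gives (ii), after the tolerances and $\rho$ are decreased.

Near $z^*$, the set $\mathcal F_T$ is a manifold of dimension $\dim\mathcal B_T-dT$. Applying this to a constant loop and using (2.3) gives the lower bound in (iii). ∎

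*Proof of Theorem 4.2.* We prescribe the value of the switching function along the whole trajectory. This removes the nonsmoothness at the cost of one more equation. Note that $n\ge\sum\alpha_i>d+1$. We may thus use Proposition 5.1 with $d+1$ equations and the matrix $\tilde E=\binom E0$.

Put $f^\pm=f_0+g\pm hb$. Let $p^\pm(z)$ be the jet at $z$ of
$$z'\mapsto\big((f_0+g)(z')\pm h(z)b(z'),\ h(z')\big).$$
For either sign, the triple $\big(f^\pm(z)-Ez,\ h(z),\ p^\pm(z)\big)$ is a submersion in the coefficients of $(g,\tilde g)$ of degree at most $D$. Indeed, $\tilde g$ controls the value and the jet of $h$, and $g$ controls the remaining entries.

By (P2), almost surely the equilibria of $f$ form two smooth manifolds with boundary, lying in $\{h\ge0\}$ and $\{h\le0\}$ and glued along their common boundary in $\{h=0\}$. The condition $p^\pm(z)\in\Sigma_j$ has codimension at least $j$ both in their interiors and in the boundary.

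Any loop of equilibria can therefore be approximated by a piecewise smooth loop $\gamma$ that meets $\{h=0\}$ finitely often, whose jets avoid $\Sigma_2$, and whose jets meet $\Sigma_1$ at most countably often. Reparametrize it by a homeomorphism that is close to the identity and flat at the break points and the zeros of $h\circ\gamma$. Then $\gamma$ and $|h\circ\gamma|$ are smooth.

Apply Proposition 5.1 to
$$\varphi(s,z)=\Big((f_0+g)(z)+|h(\gamma(s))|\,b(z),\ \ h(z)-h(\gamma(s))\Big).$$
The last equation of the resulting system reads $h(z_t^*)=h(\gamma(\vartheta(t/T)))$. The first $d$ equations then read $Ez^*_{t+1}=f(z_t^*)$. Hence $z^*\in\mathcal F_T$, and the loop is trackable. ∎

## 6. Examples

**6.1. A carrier.** For the scalar system $x_{t+1}=\psi(u_t)$, the periodic input $a,a,b,b,\dots$ produces a state with the same pattern, whatever $\psi$ may be. Both sequences have zero Nyquist coefficient, so both have bandwidth $1/2$. This is the threshold $d/(d+m)$ for $d=m=1$. Step (III) produces carriers arbitrarily close to the threshold in every dimension.

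**6.2. The pendulum on a cart.** Here $d=4$ and $m=1$. In [1] the cut-off $4\pi/5$ is imposed on the control of a linearized model. For a generic nonlinear model with one cut-off on all five signals, $\Delta=5\alpha-4$, so $4\pi/5$ is exactly the critical value. With any lower cut-off, all feasible closed trajectories are short cycles. With any higher one, every loop of equilibria is trackable. If only the four states are constrained, the critical cut-off is $3\pi/4$.

**6.3. The buck converter.** The model in [1] has $d=m=1$ and is piecewise smooth on its operating region. Extend it from that region to a locally Lipschitz map and perturb it generically. If the bandwidths of current and voltage sum to less than $1$, feasible trajectories take a bounded number of values. If they sum to more than $1$, every loop of equilibria within one smooth regime is trackable. Theorem 4.2 does not apply, since $\Delta>1$ requires at least two controls.

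## Appendix A. Auxiliary Lemmas

Call a real periodic sequence *$\alpha$-low-pass* if it satisfies (2.2) with bandwidth $\alpha$.

**Lemma A.1.** *Given a partition of $\mathbb Z/T\mathbb Z$ into $K$ cells, the $\alpha$-low-pass sequences that are constant on each cell form a space of dimension at most $\alpha K+1$.*

*Proof.* The forbidden frequencies form a block of $N\ge(1-\alpha)T-1$ consecutive residues. By the Vandermonde determinant, a nonzero sequence whose transform vanishes on this block has at least $N+1\ge(1-\alpha)T$ nonzero entries; compare [6].

If the space has dimension $k\ge1$, it contains a nonzero sequence that vanishes on the $k-1$ largest cells. The remaining cells contain at most $(K-k+1)T/K$ points. Hence $K-k+1\ge(1-\alpha)K$. ∎

The next lemma is a form of the Szegő–Helson theorem in which the bound does not depend on the values taken. We use the prediction lemma [5, Lemma 3]: for $\alpha<1$ and $\beta>0$ there are $N$ and $q_1,\dots,q_N$ such that every periodic $\alpha$-low-pass sequence satisfies
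$$\Big|v_t-\sum_{j=1}^Nq_jv_{t-j}\Big|\le\beta\|v\|_\infty .$$

**Lemma A.2.** *Let $\alpha<1$. The least periods of periodic $\alpha$-low-pass sequences with at most $K$ values are bounded in terms of $\alpha$ and $K$.*

*Proof.* Suppose that $y^\nu$ are such sequences, with least periods tending to infinity. Put $d_\nu(P)=\|y^\nu_{\cdot+P}-y^\nu\|_\infty$. For fixed $P$ it is positive for large $\nu$. For fixed $\nu$ it takes at most $K^2$ values. It suffices to find, for each $P$, an integer $P'$ and a subsequence along which $d_\nu(P')/d_\nu(P)\to0$. Repeating this $K^2$ times then gives too many values.

The sequences $v^\nu=(y^\nu_{\cdot+P}-y^\nu)/d_\nu(P)$ are $\alpha$-low-pass, are bounded by $1$, and have at most $K^2$ values. Along a subsequence their sets of values converge to a finite set $S$. Round $v^\nu$ to $S$, with an error that tends to zero uniformly.

Apply the prediction lemma with $\beta$ less than a third of the least gap in $S$. For large $\nu$, each term of the rounded sequence is determined by the preceding $N$ terms. Being periodic, the rounded sequence has a period at most $|S|^N$.

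Put $P'=P\cdot(|S|^N)!$. The sequence $w^\nu=(y^\nu_{\cdot+P'}-y^\nu)/d_\nu(P)$ is a sum of $P'/P$ shifts of $v^\nu$. It is therefore uniformly within $o(1)$ of a $P'$-periodic sequence. For each $t$, the average of $w^\nu_{t+jP'}$ over a full period in $j$ is zero, by telescoping. Hence $\|w^\nu\|_\infty\to0$, as required. ∎
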